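\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pot}{\mathrm{Pot}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hF}{\widehat F}
\newcommand{\eps}{\varepsilon}

\title{Learning Variational Inequalities from the Empirical Operator:\\ Tight Rates and the Exponential Cost of Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
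\maketitle

\begin{abstract}
Variational inequalities (VIs) are commonly learned by averaging $n$ sampled operators and running a solver on the average. We determine the best accuracy that any procedure of this kind can reach, with no limit on computation. For strongly monotone VIs with condition number $\kappa$, the minimax gap function is of order $n^{-1/2}+\kappa/n$. For $k$-player potential games, the minimax sum of regrets is of order $1/n+\min\{k,\kappa\}\min\{n,\kappa\}/n^2$. Both rates are normalized and capped at one, and both are attained by solving the empirical VI. In particular, every such procedure needs $\Omega(\kappa)$ samples to make the gap function small, even when each sample is the gradient of a smooth strongly convex function. Averaging is therefore exponentially wasteful: $O(\sqrt\kappa)$ samples suffice if two averages are kept, and $\mathrm{polylog}(\kappa)$ suffice if $\log\kappa$ are kept.
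\end{abstract}

\section{Introduction}

A \emph{variational inequality} is given by a convex set $\cZ\subset\R^d$ and an operator $F\colon\cZ\to\R^d$. It asks for a point $z^\star\in\cZ$ with
\begin{equation}\tag{VI}
\ip{F(z^\star)}{z-z^\star}\ge 0\qquad\text{for all } z\in\cZ .
\end{equation}
Taking $F=\nabla f$ gives convex minimization. Stacking the partial gradients of $k$ players' losses gives the problem of finding a Nash equilibrium.

When $F$ is an expectation, the learner has only $n$ sampled operators. The usual response is to form their average $\hF$ and treat it as a deterministic problem. We call any procedure whose output depends on the data only through $\hF$ a \emph{batch learner}. This includes sample average approximation and full-batch gradient, extragradient and proximal methods. It also includes every way of regularizing, perturbing, smoothing or stopping them that looks only at $\hF$.

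For strongly convex minimization measured in function value, averaging costs nothing: the empirical minimizer has the optimal excess risk $O(1/n)$ whatever the smoothness \citep{shalev}. Zhao, Chavdarova and Jordan \citep{zhao} carried the stability argument behind this fact to strongly monotone VIs and games. Their bounds grow with the condition number $\kappa$ and the number of players $k$. For the \emph{potential gap}, which is the sum of the players' regrets, their bound is of order $k\kappa/n$. They left open the right dependence on conditioning, and whether fast rates for the \emph{gap function} face an inherent obstacle.

In this paper we settle both questions for batch learners. The rates below are relative to the largest possible error and are capped at one.
\begin{enumerate}
\item \textbf{Gap function} (Theorem~\ref{thm:gap}). The minimax rate of batch learners is $\Theta(n^{-1/2}+\kappa/n)$. The theorem gives the exact order for every diameter and every modulus of monotonicity, including zero.
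\item \textbf{Potential gap} (Theorem~\ref{thm:game}). For potential games the minimax rate of batch learners is
\[
\Theta\Big(\frac1n+\frac{\min\{k,\kappa\}\min\{n,\kappa\}}{n^2}\Big).
\]
The same rate holds for general strongly monotone games once $k\ge\min\{n,\kappa\}$.
\item \textbf{Separation} (Theorem~\ref{thm:split}). A learner that keeps $B$ separate averages reaches constant accuracy with $O(B^3\kappa^{1/B})$ samples. A batch learner needs $\Omega(\kappa)$ samples for the gap function and $\Omega(\min\{k,\kappa\})$ for the potential gap.
\end{enumerate}
So the polynomial dependence on $\kappa$ and $k$ cannot be removed by a better analysis or a better solver. The information needed to remove it is destroyed when the samples are averaged.

The lower bounds hide a sign in the correlation between two parts of each sample. One sample reveals this sign. In an average of $n$ samples the correlation exactly cancels the signal, and a reflection reverses the sign while fixing $\hF$. The matching upper bound for games needs a second-order stability argument, in which the number of players multiplies only the square of the stability constant.

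\paragraph{Related works.}
Stability bounds for learning are developed in \citep{be}, and for saddle points in \citep{zhang,ozdaglar}. The second-moment inequality that we use is due to Feldman and Vondr\'ak \citep{fv}; see also \citep{bkz} and, for gradients, \citep{fan}. The upper bound in Theorem~\ref{thm:gap} is a routine consequence of it.

Polylogarithmic dependence on smoothness is known for learners with access to individual samples. Recursive regularization \citep{allenzhu} gives it for minimization \citep{foster}, min-max problems \citep{chenluo} and constrained VIs \citep{ji}, and \citep{yoon} improves the logarithmic factors. The same technique controls the duality gap in \citep{bgm}. Section~\ref{sec:split} analyzes a variant of it with few stages.

Earlier negative results are of a different kind. Unregularized empirical minimizers can have large excess risk \citep{shalev}, and on nonsmooth problems they can be far from stationary \citep{areces}. Regularized minimizers can fail when the sample losses are nonconvex \citep{sekhari}. Full-batch gradient methods can need many iterations \citep{amir}, although in that setting unlimited access to the empirical risk restores the optimal rate. Our lower bounds apply to every function of the empirical operator, with smooth and strongly convex samples. Their mechanism is related to the double-sampling problem in reinforcement learning \citep{baird}, where a product of two correlated estimates is biased.

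\section{Preliminaries}

Norms are Euclidean, and $\cZ\subset\R^d$ is convex and compact with diameter at most $D$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $\Theta$ hide universal constants. All maps are measurable.

\subsection{Variational inequalities and games}

An instance is a distribution $\cD$ over datapoints $\zeta$, each carrying an operator $\Xi(\cdot,\zeta)$. The population operator is $F=\E\,\Xi(\cdot,\zeta)$.

\begin{assumption}\label{as:main}
For all $\zeta$ and all $z,z'\in\cZ$, writing $\Xi=\Xi(\cdot,\zeta)$,
\[
\ip{\Xi(z)-\Xi(z')}{z-z'}\ge\mu\norm{z-z'}^2,\qquad
\norm{\Xi(z)-\Xi(z')}\le L\norm{z-z'},\qquad
\norm{\Xi(z)}\le K .
\]
\end{assumption}
Here $K,L,D>0$ and $0\le\mu\le L$. The assumption forces $\mu\operatorname{diam}\cZ\le2K$, so we take $\mu D\le2K$. We write $\kappa=L/\mu\in[1,\infty]$. The gap function and the residual are
\[
\Err(z)=\max_{x\in\cZ}\ip{F(z)}{z-x},\qquad
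\Res(z)=\min\big\{\norm b:\ \ip{F(z)-b}{z-x}\le0\ \ \forall x\in\cZ\big\}.
\]

An instance with $\mu>0$ is a \emph{$k$-player game} if $\cZ=\cZ_1\times\dots\times\cZ_k$ and $\Xi(z,\zeta)=(\nabla_{z_i}f_i(z,\zeta))_{i\le k}$. With $f_i=\E f_i(\cdot,\zeta)$, its potential gap is
\[
\Pot(z)=\sum_{i=1}^k\Big(f_i(z)-\min_{x_i\in\cZ_i}f_i(x_i,z_{-i})\Big).
\]
It is a \emph{potential game} if $\Xi(\cdot,\zeta)=\nabla f(\cdot,\zeta)$ for a function $f(\cdot,\zeta)$ that is convex with $L$-Lipschitz gradient on $\R^d$. We may then take $f_i=f$ for all $i$.

Each loss is $\mu$-strongly convex in its own player's strategy, so $\Pot(z)\le\max_{x\in\cZ}\{\ip{F(z)}{z-x}-\frac\mu2\norm{z-x}^2\}$. Hence
\begin{equation}\label{eq:res}
\Err(z)\le D\,\Res(z),\qquad \Pot(z)\le\frac{\Res(z)^2}{2\mu},\qquad \Res(z)\le K .
\end{equation}

\subsection{Batch learners and algorithmic stability}

For a dataset $X=(\zeta_1,\dots,\zeta_n)\sim\cD^n$, let $\hF_X=\frac1n\sum_i\Xi(\cdot,\zeta_i)$.

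\begin{definition}[Batch learner]
A batch learner is a possibly randomized map from the function $\hF_X$ to a point of $\cZ$. It knows $\cZ$, $n$ and all the constants. In a game it also receives the averaged losses. The \emph{batch minimax risk} of a class of instances is $\sup_{\cZ}\inf_A\sup_{\cD}$ of the expected error, where $A$ ranges over batch learners and the dimension is unrestricted.
\end{definition}

Let $X^{(i)}$ be $X$ with $\zeta_i$ replaced by an independent copy $\zeta_i'$, and let $\E_i$ denote expectation over $\zeta_i$ alone. A deterministic algorithm $A$ is \emph{$\gamma$-stable} if $\norm{A(X)-A(X^{(i)})}\le\gamma$ always. The next two lemmas are standard, and are proved in the appendix.

\begin{lemma}[Second moment]\label{lem:second}
Let $A$ be $\gamma$-stable, $a_i(X)=\Xi(A(X),\zeta_i)$ and $\xi=\frac1n\sum_i(a_i-\E_ia_i)$. Then
\begin{gather}
\E\norm\xi^2\le\frac{K^2}n+\frac1{2n^2}\sum_{i\ne j}\E\norm{a_i(X)-a_i(X^{(j)})}^2,\label{eq:xi}\\
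\Big(\E\norm{\hF_X(A(X))-F(A(X))}^2\Big)^{1/2}\le\frac K{\sqrt n}+2L\gamma .\label{eq:gen}
\end{gather}
\end{lemma}

\subsection{VI methods}

Fix $z_0\in\cZ$ and $\lambda\ge0$ with $\mu+\lambda>0$. The \emph{$\lambda$-regularized empirical solution} solves the VI with operator $\hF_X+\lambda(\cdot-z_0)$. For $\lambda=0$ we call it the \emph{empirical solution}. It is the limit of projected gradient descent on $\hF_X$ with any step size in $(0,2\mu/L^2)$.

\begin{lemma}[Perturbation]\label{lem:pert}
Let $z$ and $z'$ solve the VIs with operators $G$ and $G'$, where $G$ is $\rho$-strongly monotone. Then $\rho\norm{z-z'}\le\norm{G(z')-G'(z')}$. In particular, the $\lambda$-regularized empirical solution is $\frac{2K}{(\mu+\lambda)n}$-stable.
\end{lemma}

This solution $z$ satisfies $\Res(z)\le\norm{F(z)-\hF_X(z)}+\lambda\norm{z-z_0}$. By \eqref{eq:gen},
\begin{equation}\label{eq:erm}
\big(\E\,\Res(z)^2\big)^{1/2}\le\frac K{\sqrt n}+\frac{4LK}{(\mu+\lambda)n}+\lambda D .
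\end{equation}

The analysis also uses the population resolvent $J_\lambda(z)$, which solves the VI with operator $F+\lambda(\cdot-z)$. Both $J_\lambda$ and $I-J_\lambda$ are $1$-Lipschitz \citep[Chapter 23]{bc}. For $z\in\cZ$ and $w=J_\lambda(z)$, the definition gives
\begin{equation}\label{eq:resolvent}
\lambda\norm{z-w}^2\le\ip{F(w)}{z-w},\qquad \Res(w)\le\lambda\norm{z-w}.
\end{equation}

\section{Tight Gap Function Bounds for Batch Learners}\label{sec:gap}

The middle term of \eqref{eq:erm} comes from overfitting. Each datapoint moves the solution by about $1/n$, which can change that datapoint's own operator by about $L/n$. One might hope to detect and correct this effect by inspecting $\hF_X$ globally. The following theorem shows that this is impossible.

\begin{theorem}\label{thm:gap}
Under Assumption~\ref{as:main}, the batch minimax risk for the gap function is
\[
\Theta\bigg(KD\Big(\frac1{\sqrt n}+\theta\Big)\bigg),\qquad\text{where}\quad
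\theta=\min\bigg\{1,\ \frac{\kappa}{n},\ \sqrt{\frac{LD}{Kn}}\bigg\}.
\]
It is attained by the empirical solution if $\mu\ge\tau:=\sqrt{KL/(Dn)}$, and by the $\tau$-regularized empirical solution otherwise. The lower bound holds in dimension at most $n^2+2$, with every sample the gradient of a convex function.
\end{theorem}

\paragraph{The hard instances.}
One family serves both this theorem and Theorem~\ref{thm:game}. Its parameters are numbers $\nu,R,\ell,\beta>0$ and a vector $c\in[0,\infty)^m$. Put
\[
s=\frac K{7\nu},\qquad \delta=\frac sn,\qquad \alpha=\frac\delta R,\qquad H=\ell\delta .
\]
We require
\begin{equation}\label{eq:cond}
\nu\ge\mu,\quad R\le s\le R\sqrt{n/48},\quad \ell\le\nu n,\quad \nu+3\ell\le L,\quad \norm c\le1,\quad \beta\sqrt m\le R .
\end{equation}
These imply $1/n\le\alpha\le1$ and $H\le\nu s$. The domain is
\[
\cZ=\{u\in\R^{n^2+1}:\norm u\le2R\}\times[-\beta,\beta]^m ,
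\]
which has diameter at most $5R$. Let $h$ be the Huber function with $h(0)=0$ and $h'(t)=\max\{-H,\min\{H,\ell t\}\}$.

An instance is specified by a sign $\sigma\in\{\pm1\}$ and an orthonormal basis $p,e_1,\dots,e_{n^2}$ of $\R^{n^2+1}$. A datapoint is a uniformly random index $a\in[n^2]$. Its operator is the gradient of
\begin{equation}\label{eq:hard}
f(u,y,a)=\frac\nu2\norm u^2-\nu\ip{g_a}u+\frac\mu2\norm y^2+h\big(\ip cy-\ip{\omega_a}u\big),
\end{equation}
where
\[
g_a=\sigma(Rp-se_a),\qquad \omega_a=\alpha p+e_a .
\]
Since $\norm c^2+\norm{\omega_a}^2\le3$, this function is $\mu$-strongly convex with $(\nu+3\ell)$-Lipschitz gradient on the whole space. On $\cZ$ its gradient has norm at most $2\nu R+2\nu s+\mu R+2H\le7\nu s=K$. So Assumption~\ref{as:main} holds.

Write $f(u,y)=\E_af(u,y,a)$. The first two terms of \eqref{eq:hard} pull $u$ to $\sigma Rp$, and the last term then pulls $\ip cy$ towards $\sigma\delta$. The next lemma quantifies this.

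\begin{lemma}[Population behavior]\label{lem:pop}
Let $(u,y)\in\cZ$.
\begin{enumerate}
\item[(a)] If $\norm{u-\sigma Rp}\ge R/4$, then $f(u,y)-f(\sigma Rp,y)\ge\nu R^2/64$.
\item[(b)] If $\norm{u-\sigma Rp}\le R/4$ and $\sigma\ip cy\le\delta/4$, then $\sigma\,\partial_{y_j}f(u,y)\le\sigma\mu y_j-c_jH/4$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(u,y)\mapsto(-u,-y)$ exchanges the two signs, so assume $\sigma=1$.

(a) Let $h'_a$ denote $h'$ evaluated at $\ip cy-\ip{\omega_a}{Rp}$. Then
$\nabla_uf(Rp,y)=\nu s\,\E e_a-\E[h_a'(\alpha p+e_a)]$.
The $n^2$ vectors $e_a$ are orthonormal and $|h_a'|\le H\le\nu s$, so
\[
\norm{\nabla_uf(Rp,y)}\le\frac{\nu s}n+H\alpha+\frac Hn\le3\nu s\alpha=\frac{3\nu s^2}{nR}\le\frac{\nu R}{16}.
\]
The function $f$ is $\nu$-strongly convex in $u$. For $t=\norm{u-Rp}\ge R/4$ this gives
$f(u,y)-f(Rp,y)\ge\nu t^2/2-\nu Rt/16\ge\nu R^2/64$.

(b) We have $\alpha\ip pu\ge3\delta/4$, so $\ip cy-\ip{\omega_a}u\le-\delta/2+|\ip{e_a}u|$. By Cauchy--Schwarz, $\E|\ip{e_a}u|\le\norm{u-Rp}/n\le\delta/4$. As $h'$ is nondecreasing and $\ell$-Lipschitz,
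\[
\E\,h'\big(\ip cy-\ip{\omega_a}u\big)\le-\ell\delta/2+\ell\delta/4=-H/4 .
\]
The claim follows from $\partial_{y_j}f=\mu y_j+c_j\E h'$.
\end{proof}

A good solution must therefore get the sign $\sigma$ right. A single datapoint determines it, because $\ip{g_a}{\omega_a}=-\sigma s(1-1/n)$. The average does not.

\begin{lemma}[Reflection]\label{lem:reflect}
Draw $\sigma$ uniformly and, independently, draw the basis from Haar measure. Then the output $(u,y)$ of any batch learner satisfies $\sigma\ip cy\le0$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
The sampled indices $a_1,\dots,a_n$ are independent of $\sigma$ and of the basis. They are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Condition on any distinct values.

Write $p=Up^\circ$ and $e_a=Ue_a^\circ$, where $U$ is a Haar orthogonal matrix and $p^\circ,e^\circ_1,\dots,e^\circ_{n^2}$ is a fixed orthonormal basis. Define
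\[
v^\circ=Rp^\circ-\frac sn\sum_{i=1}^ne^\circ_{a_i},\qquad \omega_i^\circ=\alpha p^\circ+e^\circ_{a_i}.
\]
The vector $g_a$ enters \eqref{eq:hard} linearly. Hence the averaged loss, and with it $\hF_X$, is a fixed function of
\begin{equation}\label{eq:tuple}
\big(\sigma Uv^\circ,\ U\omega_1^\circ,\ \dots,\ U\omega_n^\circ\big).
\end{equation}
For every $i$ we have $\ip{v^\circ}{\omega_i^\circ}=\alpha R-s/n=0$. So the reflection $Q$ in the hyperplane orthogonal to $v^\circ$ negates $v^\circ$ and fixes each $\omega_i^\circ$. The pairs $(\sigma,U)$ and $(-\sigma,UQ)$ thus produce the same tuple \eqref{eq:tuple}, and $UQ$ is again Haar distributed.

It follows that, given the indices, the tuple is independent of $\sigma$. So is the learner's output, and $\sigma\ip cy\le0$ has conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Upper bound.} Note that $L/(\tau n)=\tau D/K=\sqrt{LD/(Kn)}$. With the stated choice of $\lambda$, the right side of \eqref{eq:erm} is therefore at most
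$K/\sqrt n+5K\min\{\kappa/n,\sqrt{LD/(Kn)}\}$. Now apply \eqref{eq:res}.

\emph{Lower bound.} The term $KD/\sqrt n$ follows from the two-point argument in Lemma~\ref{lem:two}. So we may assume $\theta^2n\ge192$. Choose
\[
m=1,\quad c=1,\quad \beta=R=\frac D{14},\quad \nu=\max\Big\{\mu,\frac{\theta K}D\Big\},\quad \ell=\frac{\theta\nu n}6 .
\]
We check \eqref{eq:cond}. Since $\theta K\le\nu D\le2K$, the ratio $s/R=2K/(\nu D)$ lies between $1$ and $2/\theta\le\sqrt{n/48}$. The definition of $\theta$ gives $\theta\nu n\le L$. Hence $3\ell\le L/2$, and $\nu\le L/2$ because $\theta n\ge2$. The other conditions are immediate, and $H=\theta K/42$.

Suppose the output has $\sigma y\le0$. If $\norm{u-\sigma Rp}\ge R/4$, then convexity and Lemma~\ref{lem:pop}(a) give
\[
\Err(u,y)\ge f(u,y)-f(\sigma Rp,y)\ge\nu R^2/64\gtrsim\theta KD .
\]
Otherwise Lemma~\ref{lem:pop}(b) gives $\sigma\,\partial_yf(u,y)\le-H/4$. Comparing with the point $(u,\sigma R)$ yields $\Err(u,y)\ge RH/4\gtrsim\theta KD$. By Lemma~\ref{lem:reflect}, the expected gap is $\gtrsim\theta KD$ on average over the instances, and hence for one of them.
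\end{proof}

\begin{corollary}\label{cor:gap}
Let $\eps$ be below a universal constant. The number of samples that batch learners need to guarantee $\E\,\Err\le\eps KD$ is
\[
\Theta\Big(\frac1{\eps^2}+\frac\kappa\eps\Big)\quad\text{if }\mu D=2K,
\qquad\qquad
\Theta\Big(\frac{1+LD/K}{\eps^2}\Big)\quad\text{if }\mu=0 .
\]
\end{corollary}

The first case places no restriction on the diameter. Since $\Err(z)\le D\norm{F(z)}$, the lower bounds also apply to making the gradient small in stochastic convex optimization.

The term $n^{-1/2}$ is needed by every learner, even on an interval with $\kappa=1$ and an interior solution. The $\widetilde O(1/n)$ gap function bounds for small domains in \citep[Section 3]{zhao} therefore cannot hold as stated. They are missing a sampling term.

\section{Tight Potential Gap Bounds for Games}\label{sec:games}

The potential gap does admit a rate of $1/n$. The question is how large $n$ must be before a batch learner achieves it.

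\begin{theorem}\label{thm:game}
For potential games with at most $k$ players that satisfy Assumption~\ref{as:main}, on domains of any diameter, the batch minimax risk for the potential gap is
\[
\Theta\bigg(\frac{K^2}\mu\min\Big\{1,\ \frac1n+\frac{\min\{k,\kappa\}\min\{n,\kappa\}}{n^2}\Big\}\bigg).
\]
It is attained by the empirical solution. If $k\ge\min\{n,\kappa\}$, the same holds for the class of all games with at most $k$ players that satisfy Assumption~\ref{as:main}.
\end{theorem}

We will bound the potential gap by $k$ times the decrease of $f$ along one proximal step. Ordinary stability bounds this decrease by $O(K\gamma)$. The next lemma replaces $K\gamma$ by $L\gamma^2$, plus a sampling term that shrinks as the step gets shorter.

\begin{lemma}[Second-order stability]\label{lem:so}
In a potential game, let $z$ be the empirical solution and $\gamma=2K/(\mu n)$. Put $w=J_\lambda(z)$ and $\Delta=f(z)-f(w)$. Then $\E\Delta\le2K\gamma$ for all $\lambda\ge0$, and for $\lambda>0$,
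\[
\E\Delta\le\frac{K^2+LK\gamma}{\lambda n}+5L\gamma^2 .
\]
\end{lemma}

\begin{proof}
We use two facts about a convex function $\phi$ with $L$-Lipschitz gradient on $\R^d$ \citep[Theorem 2.1.5]{nesterov}:
\begin{align}
\norm{\nabla\phi(x)-\nabla\phi(x')}^2&\le2L\big(\phi(x)-\phi(x')-\ip{\nabla\phi(x')}{x-x'}\big),\label{eq:c1}\\
\norm{\nabla\phi(x)-\nabla\phi(x')}^2&\le L\ip{\nabla\phi(x)-\nabla\phi(x')}{x-x'}.\label{eq:c2}
\end{align}
Let $r=z-w$ and $\Gamma=f(z)-f(w)-\ip{\nabla f(w)}r$. By \eqref{eq:resolvent},
\begin{equation}\label{eq:absorb}
\lambda\norm r^2+\Gamma\le\Delta .
\end{equation}

\emph{Symmetrization.} Fix $i$. Let $z',w',r'$ be the same quantities for the dataset $X^{(i)}$, and let $\phi=f(\cdot,\zeta_i')$. Since $J_\lambda$ and $I-J_\lambda$ are $1$-Lipschitz, each of $z-z'$, $w-w'$ and $r-r'$ has norm at most $\gamma$. We have $\E\Delta=\E[\phi(z)-\phi(w)]$ and $\E[\phi(z')-\phi(w')]=\E[f(z,\zeta_i)-f(w,\zeta_i)]$. The average of the latter over $i$ is nonpositive, because $z$ minimizes the empirical potential. Hence
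\begin{equation}\label{eq:sym}
\E\Delta\le\frac1n\sum_{i=1}^n\E\big[\phi(z)-\phi(z')+\phi(w')-\phi(w)\big].
\end{equation}
As $\phi$ is $K$-Lipschitz on $\cZ$, this proves $\E\Delta\le2K\gamma$.

\emph{Expansion.} By convexity and smoothness, the bracket in \eqref{eq:sym} is at most
\begin{align*}
&\ip{\nabla\phi(z)}{z-z'}+\ip{\nabla\phi(w)}{w'-w}+\tfrac12L\gamma^2\\
&\qquad=\ip{\nabla\phi(z)}{r-r'}+\ip{\nabla\phi(w)-\nabla\phi(z)}{w'-w}+\tfrac12L\gamma^2\\
&\qquad\le\ip{\nabla\phi(z')}{r-r'}+\tfrac1{4L}\norm{\nabla\phi(w)-\nabla\phi(z)}^2+\tfrac52L\gamma^2 .
\end{align*}
The last step uses $\norm{\nabla\phi(z)-\nabla\phi(z')}\le L\gamma$ and Young's inequality. Since $\phi$ is independent of $(z,w)$, the middle term has expectation at most $\E\Gamma/2$ by \eqref{eq:c1}.

In the notation of Lemma~\ref{lem:second}, $\nabla\phi(z')=a_i(X^{(i)})$. So the first term has expectation $\E\ip{\E_ia_i-a_i}r$, whose average over $i$ is
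$-\E\ip\xi r\le\E\norm\xi^2/(2\lambda)+\lambda\E\norm r^2/2$.
With \eqref{eq:absorb} we get $\E\Delta\le\E\norm\xi^2/(2\lambda)+\E\Delta/2+\frac52L\gamma^2$, that is,
\[
\E\Delta\le\E\norm\xi^2/\lambda+5L\gamma^2 .
\]

\emph{The sampling term.} Let $z'$ now be the empirical solution for $X^{(j)}$. Adding the two optimality conditions gives $\ip{\hF_X(z)-\hF_{X^{(j)}}(z')}{z-z'}\le0$. Separating the $j$th summand and using \eqref{eq:c2},
\[
\sum_{i:\,i\ne j}\norm{a_i(X)-a_i(X^{(j)})}^2\le L\sum_{i:\,i\ne j}\ip{a_i(X)-a_i(X^{(j)})}{z-z'}\le2LK\gamma .
\]
By \eqref{eq:xi}, $\E\norm\xi^2\le(K^2+LK\gamma)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\emph{Upper bound.} Let $z$ be the empirical solution. In any game, \eqref{eq:res} and \eqref{eq:erm} give
\begin{equation}\label{eq:anygame}
\E\,\Pot(z)\le\frac{K^2}\mu\min\Big\{\frac12,\ \frac1n+\frac{16\kappa^2}{n^2}\Big\}.
\end{equation}
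This is the claimed rate when $k\ge\min\{n,\kappa\}$.

Now take a potential game. The rate increases with $k$, so assume there are exactly $k$ players. Let $z+d_i$ be the profile in which player $i$ alone best responds, and let $x=z+\frac1k\sum_id_i\in\cZ$. The $d_i$ are orthogonal, so $\sum_i\norm{d_i}^2=k^2\norm{x-z}^2$. Put $\lambda=(k-1)\mu$. Jensen's inequality for the convex function $f-\frac\mu2\norm{\cdot-z}^2$ gives
\[
\frac1k\sum_{i=1}^kf(z+d_i)\ \ge\ f(x)+\frac\lambda2\norm{x-z}^2\ \ge\ f(J_\lambda(z)),
\]
where the second step holds because $J_\lambda(z)$ minimizes $f+\frac\lambda2\norm{\cdot-z}^2$ on $\cZ$. Thus $\Pot(z)\le k\Delta$. Lemma~\ref{lem:so} yields
\[
\E\,\Pot(z)\le\frac{K^2}\mu\cdot\frac{4k}n,
\qquad\text{and for }k\ge2,\qquad
\E\,\Pot(z)\le\frac{K^2}\mu\Big(\frac2n+\frac{22k\kappa}{n^2}\Big).
\]
These give the claimed rate when $k<\min\{n,\kappa\}$.

\emph{Lower bound.} The term $K^2/(\mu n)$ follows from Lemma~\ref{lem:two}. It accounts for the whole rate unless $k\ge2$, $\kappa\ge2$ and $n\ge48$, which we now assume.

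Use the family \eqref{eq:hard} as a common loss. One player controls $u$, and each of $m=k-1$ further players controls one coordinate of $y$. With $\bar\kappa=\min\{n,\kappa\}$, choose
\[
\nu=\mu,\quad R=s,\quad \ell=\frac{\mu\bar\kappa}6,\quad
c_1=\dots=c_m=c_0:=\min\Big\{\frac1m,\frac\mu{2\ell}\Big\}^{1/2},\quad
\beta=\frac{c_0H}{4\mu}.
\]
Then $\nu+3\ell\le\mu+L/2\le L$ and $\beta\sqrt m\le H/(4\mu)\le R$, so \eqref{eq:cond} holds. Also $H=K\bar\kappa/(42n)$ and $2\beta c_0=c_0^2\ell\delta/(2\mu)\le\delta/4$.

Suppose the output has $\sigma\ip cy\le0$. By symmetry let $\sigma=1$. If $\norm{u-Rp}\ge R/4$, then by Lemma~\ref{lem:pop}(a) the first player has regret at least $\mu R^2/64\gtrsim K^2/\mu$.

Otherwise, let the owner of $y_j$ raise it to $\beta$. Along the way $\ip cy\le2\beta c_0\le\delta/4$. By Lemma~\ref{lem:pop}(b), the derivative of that player's loss at position $t$ is at most $\mu(t-\beta)$, so the player gains at least $\frac\mu2(\beta-y_j)^2$. Since $\sum_jy_j\le0$,
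\[
\Pot(u,y)\ \ge\ \frac{\mu m\beta^2}2\ =\ \frac{H^2}{32\mu}\min\Big\{1,\frac{3m}{\bar\kappa}\Big\}\ \gtrsim\ \frac{K^2}\mu\cdot\frac{\bar\kappa\min\{k,\bar\kappa\}}{n^2}.
\]
The last fraction equals $\min\{1,\min\{k,\kappa\}\min\{n,\kappa\}/n^2\}$. Lemma~\ref{lem:reflect} completes the proof.
\end{proof}

\begin{corollary}\label{cor:game}
Let $\eps$ be below a universal constant. In potential games, the number of samples that batch learners need to guarantee $\E\,\Pot\le\eps K^2/\mu$ is
\[
\Theta\bigg(\frac1\eps+\min\Big\{\frac k\eps,\ \sqrt{\frac{k\kappa}\eps},\ \frac\kappa{\sqrt\eps}\Big\}\bigg).
\]
\end{corollary}

Linear dependence on $\min\{k,\kappa\}$ is also the right order without a potential. To show this, we replace $f(z)-f(w)$ by a Lipschitz surrogate modeled on the Fitzpatrick function \citep{fitz}.

\begin{lemma}\label{lem:fo}
Let $z=A(X)$ be $\gamma$-stable, and let $b=b(X)$ satisfy $\ip{\hF_X(z)-b}{z-x}\le0$ for all $x\in\cZ$. For $\lambda>0$, the vector $v=\lambda(z-J_\lambda(z))$ satisfies $\E\norm v^2\le\E\norm b^2+4\lambda K\gamma$.
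\end{lemma}

\begin{proof}
Let $\Psi(z,w,\zeta)=\max_{x\in\cZ}\{\ip{\Xi(x,\zeta)}{z-x}-K\norm{x-w}\}$. This function is $K$-Lipschitz in each of $z$ and $w$, and
\[
\ip{\Xi(w,\zeta)}{z-w}\le\Psi(z,w,\zeta)\le\ip{\Xi(z,\zeta)}{z-w}.
\]
The left inequality takes $x=w$. The right one uses monotonicity and $\norm{\Xi}\le K$.

With $w=J_\lambda(z)$, replacing one datapoint changes $\Psi(z,w,\zeta)$ by at most $2K\gamma$ for every fixed $\zeta$. By \eqref{eq:resolvent} and the symmetrization used for \eqref{eq:sym},
\[
\frac{\E\norm v^2}\lambda\le2K\gamma+\frac1n\sum_{i=1}^n\E\,\Psi(z,w,\zeta_i)\le2K\gamma+\frac{\E\ip bv}\lambda .
\]
Finish with $2\ip bv\le\norm b^2+\norm v^2$.
\end{proof}

\begin{corollary}\label{cor:general}
In any $k$-player game that satisfies Assumption~\ref{as:main} and whose losses are $K$-Lipschitz on $\cZ$, the empirical solution has $\E\,\Pot\le10(K^2/\mu)(k/n)^{2/3}$. For each fixed small $\eps$, batch learners therefore need $\Theta_\eps(\min\{k,\kappa\})$ samples to reach $\E\,\Pot\le\eps K^2/\mu$ in such games.
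\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:fo} with $b=0$ and $\lambda=\mu(k^2n)^{1/3}$ to get $\E\norm v^2\le8K^2(k/n)^{2/3}$. The function $\Pot$ is $2kK$-Lipschitz. So \eqref{eq:res} and \eqref{eq:resolvent} give $\Pot(z)\le\norm v^2/(2\mu)+2kK\norm v/\lambda$, and the first claim follows. The second combines it with \eqref{eq:anygame} and the lower bound of Theorem~\ref{thm:game}, whose losses are $K$-Lipschitz.
\end{proof}

\section{Faster Rates from Several Batches}\label{sec:split}

The lower bounds above reflect the averaging step rather than the problems themselves. To see this, split the data into $B\le n$ batches of size $N=\lfloor n/B\rfloor$, and keep only their averages $\hF_1,\dots,\hF_B$. We use a form of recursive regularization \citep{allenzhu,foster} with a large growth factor.

Let $\mu>0$, $q=\kappa^{1/B}$ and $\lambda_t=\mu q^{t-1}$. Let $z_1$ solve the VI with operator $\hF_1$. For $t\ge2$, let $z_t$ solve the VI with operator $\hF_t+\lambda_t(\cdot-z_{t-1})$.

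\begin{theorem}\label{thm:split}
Under Assumption~\ref{as:main}, $\E\,\Res(z_B)^2\le50B^3\kappa^{1/B}K^2/n$.
\end{theorem}

\begin{proof}
Since $N\ge n/(2B)$, it suffices to prove the bound $25B^2qK^2/N$. We may assume $q\le N$, because $\Res\le K$. Write $|V|=(\E\norm V^2)^{1/2}$, and define
\[
b_1=0,\qquad b_{t+1}=\lambda_{t+1}(z_t-z_{t+1}),\qquad w_t=J_{\lambda_{t+1}}(z_t),\qquad v_t=\lambda_{t+1}(z_t-w_t).
\]
Given the earlier batches, $z_t$ is $2K/(\lambda_tN)$-stable, and $b_t$ satisfies the hypothesis of Lemma~\ref{lem:fo}. Hence $|v_t|^2\le|b_t|^2+8qK^2/N$.

Lemma~\ref{lem:pert} gives $\norm{b_{t+1}-v_t}\le\norm{\hF_{t+1}(w_t)-F(w_t)}$. The point $w_t$ is independent of batch $t+1$, so $|b_{t+1}-v_t|\le K/\sqrt N$. Together these give $|b_{t+1}|\le|b_t|+4K\sqrt{q/N}$.

Finally, $\Res(z_B)\le\norm{b_B}+\norm{F(z_B)-\hF_B(z_B)}$ and $L/\lambda_B=q$. By \eqref{eq:gen},
\[
|\Res(z_B)|\le4(B-1)K\sqrt{\frac qN}+\frac K{\sqrt N}+\frac{4Kq}N\le5BK\sqrt{\frac qN}.\qedhere
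\]
\end{proof}

Combining this with \eqref{eq:res} and Corollaries~\ref{cor:gap} and~\ref{cor:game} gives the separation.

\begin{corollary}
Let $\kappa\ge2$, and let $\eps$ be a sufficiently small universal constant. Consider reaching $\E\,\Err\le\eps K^2/\mu$ in strongly monotone VIs, or $\E\,\Pot\le\eps K^2/\mu$ in games with $k\ge\kappa$ players. Batch learners need $\Theta(\kappa)$ samples. With two averages $O(\sqrt\kappa)$ samples suffice, and with $\lceil\log_2\kappa\rceil$ averages $O(\log^3\kappa)$ suffice.
\end{corollary}

\section{Discussion}

Among all ways of using the empirical operator, solving a suitably regularized empirical VI is optimal up to constants, both for the gap function and for the potential gap in potential games. The limitation lies in forming that operator. The empirical risk suffices to minimize a strongly convex function at the optimal rate, yet using it to find an equilibrium of the same function can require exponentially more data than necessary.

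Three questions remain. First, we have no lower bound matching Theorem~\ref{thm:split} for $B\ge2$, since the reflection argument breaks once two averages can be compared. Second, for games without a potential and with $k<\min\{n,\kappa\}$, we know the sample complexity at fixed accuracy but not the exact rate. When $\kappa\ge n$ and the losses are $K$-Lipschitz, the rate lies between $k/n$ and $(k/n)^{2/3}$. Third, our hard instances have dimension at least $n^2$, and we have not determined the batch minimax risk in lower dimension.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:second}}

The maps $P_i=I-\E_i$ are commuting orthogonal projections on square-integrable vector-valued functions of $X$, and $\xi=\frac1n\sum_iP_ia_i$. The diagonal terms satisfy $\E\norm{P_ia_i}^2\le K^2$. For $i\ne j$,
\[
\E\ip{P_ia_i}{P_ja_j}=\E\ip{P_iP_ja_i}{P_iP_ja_j}\le\tfrac12\E\norm{P_ja_i}^2+\tfrac12\E\norm{P_ia_j}^2 .
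\]
Since $\E\norm{P_ja_i}^2=\frac12\E\norm{a_i(X)-a_i(X^{(j)})}^2$, summing gives \eqref{eq:xi}.

Each difference in \eqref{eq:xi} has norm at most $L\gamma$, so $(\E\norm\xi^2)^{1/2}\le K/\sqrt n+L\gamma$. Moreover $\frac1n\sum_ia_i=\hF_X(A(X))$, and $\E_ia_i=\E_{\zeta_i'}\Xi(A(X^{(i)}),\zeta_i')$ is within $L\gamma$ of $F(A(X))$. This gives \eqref{eq:gen}. \qed

\subsection{Proof of Lemma~\ref{lem:pert}}

The two VIs give $\ip{G(z)}{z-z'}\le0\le\ip{G'(z')}{z-z'}$. Therefore
\[
\rho\norm{z-z'}^2\le\ip{G(z)-G(z')}{z-z'}\le\ip{G'(z')-G(z')}{z-z'} .
\]
Apply Cauchy--Schwarz. For the stability claim, note that replacing one datapoint changes $\hF_X$ by at most $2K/n$ at every point. \qed

\subsection{The sampling terms}

\begin{lemma}\label{lem:two}
For every learner, batch or not, there is a one-dimensional gradient instance with $\E\,\Err\gtrsim KD/\sqrt n$. If $\mu>0$, there is also a one-player potential game with $\E\,\Pot\gtrsim K^2/(\mu n)$.
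\end{lemma}

\begin{proof}
Let $\cZ=[-R,R]$ with $\mu R\le K/2$, and let $f(z,\zeta)=\frac\mu2z^2-\frac K2\zeta z$. Here $\zeta\in\{\pm1\}$ has mean $\sigma\eta$, where $\eta=1/(4\sqrt n)$ and $\sigma$ is a uniform sign. The Kullback--Leibler divergence between the two laws of $X$ is $n\eta\log\frac{1+\eta}{1-\eta}\le1/6$. By Pinsker's inequality, any learner's output has $\sigma z\le0$ with probability at least $1/4$.

On that event $\sigma F(z)\le-K\eta/2$, so $\Err(z)\ge KR\eta/2$. Taking $R=D/4$ proves the first claim. For the second, take $R=K/(2\mu)$. The minimizer $\sigma K\eta/(2\mu)$ is then interior, and $\Pot(z)\ge K^2\eta^2/(8\mu)$ on the same event.
\end{proof}

\end{document}
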